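# The Minimax Area of Simultaneous Credible Bands Computed from Draws of a Log-Concave Spline Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krivobokova, Kneib and Claeskens (2010) proposed a simultaneous credible band for penalized splines that uses only sampled curves and does not assume posterior normality. We determine how far any band of this kind can improve on theirs in the worst case. Consider $J$ independent draws from a log-concave posterior on splines of fixed degree with $K$ knots, and a fixed credible level above one half. As $K\to\infty$ and $J/\log K\to\infty$, the best ratio that can be guaranteed between the area of the reported band and that of the smallest credible band is

$$\{1+o(1)\}\max\left\{1,\ \frac{\log K}{\log (J/\log K)}\right\}.$$

The lower bound already holds for Poisson regression with unrestricted designs and exposures, and extends to its fully Bayesian version. A rescaled envelope of the draws attains the bound for all log-concave posteriors, and a convex program attains its order. Scaled pointwise intervals lose a factor of order $\log K$ in the worst case, even when computed without Monte Carlo error.

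*Key words and phrases.* Bayesian penalized splines; Credible band; Log-concavity; Minimax lower bound; Monte Carlo.

## 1 Introduction

Simultaneous credible bands for a regression curve are commonly computed from posterior draws. Besag et al. (1995) use pointwise order statistics, and Crainiceanu et al. (2007) use a multiple of the posterior standard deviation. Krivobokova, Kneib and Claeskens (2010, Section 3), henceforth KKC, stretch the pointwise quantile intervals by a common factor until enough sampled curves fit inside. They motivate this by the skewed posteriors of binary and Poisson regression, and they stress that the computation needs the sampled curves but not the model. This raises two questions. How much area can a common factor waste? And how much of that area can be recovered by a method that still sees only the curves?

When the distribution is known, the choice of band is an optimization problem. For asymptotically normal estimators in fixed dimension it was studied by Freyberger and Rai (2018) and by Montiel Olea and Plagborg-Møller (2019). The latter show that a multiple of the standard deviation minimizes worst-case regret over loss functions. Our interest is in growing dimension, where the posterior cannot be learned from the available draws. Chevaux et al. (2026), for example, consider credible rectangles in several thousand dimensions.

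The closest methods minimize the area of an envelope containing a given fraction of the curves (Korpela et al., 2014; Schüssler and Trede, 2016). Korpela et al. show that this problem is NP-hard and that the in-sample coverage needs correcting. General guarantees for such empirical minimizers come from uniform convergence (Scott and Nowak, 2006), which requires more draws than dimensions. The same is true of the competitive ratios that Gao et al. (2025) obtain against balls, for arbitrary distributions. In chance-constrained optimization, Nemirovski and Shapiro (2006) and Choi et al. (2024) use scaling to reach small violation probabilities from few samples. We borrow this idea of extrapolating a tail. The sample size of Choi et al., however, is still at least proportional to the number of decision variables.

We answer both questions for log-concave posteriors, with the exact leading constant in the second. With $J=K^\gamma$ independent draws, $0<\gamma\le1$, the best possible worst-case area ratio tends to $1/\gamma$. The upper bound allows arbitrary dependence among the spline coefficients and far fewer draws than coefficients. Its key step is to condition the posterior on a small, greedily chosen subset of the constraints defining a band. We are not aware of earlier matching bounds in this regime, even for boxes in $\mathbb R^K$.

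Section 2 fixes the setting and Section 3 treats scaled pointwise intervals. Section 4 gives the lower bound and Section 5 the bands that attain it. Limitations are discussed in Section 6, and all proofs are in the appendix.

## 2 Credible bands from sampled curves

### 2.1 Spline posteriors

Let $S$ be the space of splines of degree $p\ge1$ on $[0,1]$ with arbitrary knots $0=\tau_0<\dots<\tau_{K+1}=1$. Write $f=\sum_{i=1}^{K+p+1}\theta_iP_i$ in the B-spline basis. On $I_j=[\tau_j,\tau_{j+1}]$ only $P_{j+1},\dots,P_{j+p+1}$ are nonzero.

Let $\mathcal L$ be the class of laws on $S$ under which $\theta$ has a log-concave density. It contains the proper posteriors of Gaussian, logit, probit and Poisson regression with given variance parameters and the penalty prior

$$\pi(\theta)\propto\exp\{-\theta^tD\theta/(2\sigma_\theta^2)\},\qquad \theta^tD\theta=\int_0^1\{f^{(q)}(x)\}^2dx,\quad 1\le q\le p.$$

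For lower bounds we use independent counts $Y_i\sim\text{Poisson}(e_i\exp\{f(x_i)\})$ with known exposures $e_i>0$. Let $\mathcal P\subset\mathcal L$ consist of the proper posteriors in this model, over all designs, exposures, counts and values of $\sigma_\theta^2$. Let $\mathcal P^*$ be the corresponding fully Bayesian class, in which $\sigma_\theta^2\sim IG(a_0,b_0)$ for fixed $a_0,b_0>0$. Members of $\mathcal P^*$ need not be log-concave.

### 2.2 Bands and rules

A band $B=[l,u]$ is a pair of Borel functions $l\le u$. Its *area* is $|B|=\int_0^1(u-l)$. Its *content* under a posterior $\Pi$ is $\Pi(B)=\Pi\{l(x)\le f(x)\le u(x)\text{ for all }x\}$. Fix $0<\alpha<1/2$ and put

$$A(\Pi)=\inf\{|B|:\Pi(B)\ge1-\alpha\}.$$

A *rule* is a measurable, possibly randomized, map from independent draws $f^{(1)},\dots,f^{(J)}\sim\Pi$ to a band $\widehat B$. It may depend on $\alpha$, the knots and the class of posteriors, but has no other access to $\Pi$. Probabilities $P$ refer to the draws and the randomization.

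Our bounds are expressed through

$$T=\min\{\log K,\ \log(J/\log K)\},\qquad \varepsilon_T=\frac{\log T}{T}.$$

Throughout, $c_0$ and $C$ are positive constants that depend only on $\alpha$ and $p$ and may change from line to line. "Large" means above a threshold depending only on $\alpha$ and $p$.

## 3 Scaled pointwise intervals

Let $\sigma(x)$ and $\mu(x)$ be the posterior standard deviation and median of $f(x)$. Let $f_-(x)$ and $f_+(x)$ be its $\alpha/2$ and $1-\alpha/2$ quantiles. Without Monte Carlo error, the bands of Crainiceanu et al. and of KKC are

$$[Ef-c\sigma,\ Ef+c\sigma]\qquad\text{and}\qquad[\mu-c(\mu-f_-),\ \mu+c(f_+-\mu)],\tag{1}$$

each with the smallest $c$ giving content at least $1-\alpha$. KKC do not specify the centre of the scaling. We use the median, and the lower bound below holds for any centre.

**Theorem 1** *Let $K$ be large and let $B$ be either band in (1). Then $|B|\le C(\log K)A(\Pi)$ for every $\Pi\in\mathcal L$. Each of $\mathcal P$ and $\mathcal P^*$ contains a posterior for which $|B|\ge c_0(\log K)A(\Pi)$.*

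In the example, a few locations with exponential tails force a large factor, which is then applied everywhere. One would like to widen the band at those locations only. The next section shows that the draws may fail to identify them.

## 4 A lower bound for every rule

**Theorem 2** *Let $T$ be large and $J\le K\log K$. For every rule, each of $\mathcal P$ and $\mathcal P^*$ contains a posterior $\Pi$ such that, with probability at least $1-C/T$,*

$$|\widehat B|\ge(1-C\varepsilon_T)\frac{\log K}{T}\,A(\Pi)\qquad\text{or}\qquad\Pi(\widehat B)\le\frac3K.$$

A band that beats this ratio therefore loses almost all of its posterior content.

The posteriors in the proof have of order $K$ independent local components, each with an exponential tail. At most locations, two extra zero counts cut this tail off at a depth of about $T$, so the smallest band has typical width about $T$. Among the uncut locations, $K^{1-o(1)}$ produce $J$ draws that could equally have come from a cut location. To cover these, a rule needs width about $\log K$ nearly everywhere.

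## 5 Bands that attain the lower bound

### 5.1 Rescaling an arbitrary envelope

Put $J_1=\lfloor J/2\rfloor$. For $\mathcal J\subset\{1,\dots,J_1\}$, let $l_{\mathcal J}(x)$, $\mu_{\mathcal J}(x)$ and $u_{\mathcal J}(x)$ be the minimum, lower median and maximum of $\{f^{(j)}(x):j\in\mathcal J\}$. Define

$$B_{\mathcal J}(c)=[\mu_{\mathcal J}-c(\mu_{\mathcal J}-l_{\mathcal J}),\ \mu_{\mathcal J}+c(u_{\mathcal J}-\mu_{\mathcal J})],\qquad c\ge0.$$

Then $B_{\mathcal J}(1)$ is the envelope of the selected curves, and $|B_{\mathcal J}(c)|=c|B_{\mathcal J}(1)|$.

An envelope can have much less content than the fraction of draws it contains. KKC report undercoverage for the related band of Besag et al. The next theorem bounds the correction needed, however the curves were selected.

**Theorem 3** *Let $\Pi\in\mathcal L$, let $T$ be large and put $R=(1+C\varepsilon_T)(\log K)/T$. With probability at least $1-1/T$,*

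$$\Pi\{B_{\mathcal J}(R)\}\ge1-\alpha+2/T$$

*simultaneously for all $\mathcal J$ with $|\mathcal J|\ge(1-\alpha+4/T)J_1$.*

### 5.2 Choosing the envelope

We keep the scaling step of KKC but change the shape that is scaled. We also perform the scaling on held-out draws, as in split conformal prediction (Lei et al., 2015).

1. Among the sets $\mathcal J$ of size $\lceil(1-\alpha+4/T)J_1\rceil$, choose one that minimizes $|B_{\mathcal J}(1)|$.
2. Report $\widehat B=B_{\mathcal J}(\hat c)$, where $\hat c$ is the smallest $c$ for which the band contains a fraction at least $1-\alpha+1/T$ of the remaining draws.

If no such $c$ exists, report any band. Step 1 is the combinatorial problem of Korpela et al. (2014). A convex substitute is

$$\min_{w_i>0}\ \sum_iv_iw_i\quad\text{subject to}\quad\frac1{J_1}\sum_{j=1}^{J_1}\max_i\frac{|\theta_i^{(j)}-\bar\theta_i|}{w_i}\le1,\tag{2}$$

where $v_i=\int P_i$ and $\bar\theta$ is the mean of the first $J_1$ coefficient vectors. One then lets $\mathcal J$, of the same size as before, index the draws with the smallest values of the maximum in (2).

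**Theorem 4** *Let $\Pi\in\mathcal L$ and let $T$ be large. With probability at least $1-C/T$, steps 1 and 2 give*

$$\Pi(\widehat B)\ge1-\alpha\qquad\text{and}\qquad|\widehat B|\le(1+C\varepsilon_T)\frac{\log K}{T}\,A(\Pi).$$

*If step 1 is replaced by (2), the same holds with $C$ in place of $1+C\varepsilon_T$.*

### 5.3 The minimax ratio

Fix $\delta\in(0,1)$. For a class $\mathcal C$, let $\rho(\mathcal C,J)$ be the infimum of the numbers $r$ for which some rule satisfies

$$P\{\Pi(\widehat B)\ge1-\alpha,\ |\widehat B|\le rA(\Pi)\}\ge1-\delta\qquad\text{for all }\Pi\in\mathcal C.$$

Theorems 2 and 4, with the trivial bound $\rho\ge1$ when $J>K\log K$, give the main result.

**Corollary 1** *For $\mathcal C=\mathcal P$ and $\mathcal C=\mathcal L$, uniformly over the knots as $T\to\infty$,*

$$\rho(\mathcal C,J)=\{1+O(\varepsilon_T)\}\max\left\{1,\ \frac{\log K}{\log(J/\log K)}\right\}.$$

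*The lower bound also holds for $\mathcal P^*$.*

The worst-case ratio of the bands (1) can thus be reduced by a factor of order $T$, and no further. Since $\rho$ is nonincreasing in $J$, two consequences follow for $\mathcal P$ and $\mathcal L$. With $J=O(\log K)$ draws, no rule improves on the order $\log K$. Asymptotically minimal area is attainable if and only if $J\ge K^{1-o(1)}$.

For $\mathcal L$, Corollary 1 also holds when $p=0$; see the remark after Lemma 1. With equidistant knots it is then a statement about boxes of minimal total side length for log-concave vectors in $\mathbb R^{K+1}$.

## 6 Discussion

Theorem 1 measures the cost of using a common factor, and Corollary 1 measures the cost of seeing only the draws. The second cost need not apply to a method that inspects the likelihood.

The results are asymptotic worst-case statements about posterior content. The examples use very uneven designs and exposures, and they do not conflict with the simulations of KKC, which concern frequentist coverage for regular Gaussian designs. We have also assumed independent draws. For a thinned Markov chain, the probabilities in Theorems 3 and 4 change by at most the total variation distance between its law and that of independent draws.

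Two questions remain open. We have not proved the upper bound for $\mathcal P^*$. We also do not know whether the leading constant one can be attained in polynomial time.

## Appendix. Technical details

### A.1 Facts about log-concave laws

**(F1)** Linear images of log-concave laws are log-concave, as are their normalized restrictions to convex sets. A log-concave variable has a log-concave survival function (Prékopa, 1973).

**(F2)** A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It satisfies $P(|X|>s\|X\|_2)\le e^{1-s}$ for $s\ge1$ (Lovász and Vempala, 2007, Section 5).

In particular, a band of content at least $1-\alpha$ under $\Pi\in\mathcal L$ has width at least $(1-\alpha)\sigma(x)$ at every $x$. Hence

$$A(\Pi)\ge(1-\alpha)\int_0^1\sigma(x)\,dx>0.\tag{3}$$

**(F3)** Let $\Pi\in\mathcal L$ and $\Pi(B)\ge1-\alpha$. For $s\ge1$, let $B^s$ have the same midline as $B$ and $s$ times its width. Then

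$$1-\Pi(B^s)\le\alpha\{\alpha/(1-\alpha)\}^{(s-1)/2}.$$

This is the lemma of Borell (1974). Indeed, $f\notin B^s$ and $g\in B$ imply $\{2f+(s-1)g\}/(s+1)\notin B$. Log-concavity then gives $\alpha\ge\{1-\Pi(B^s)\}^{2/(s+1)}(1-\alpha)^{(s-1)/(s+1)}$.

### A.2 A family of Poisson posteriors

Let $G$ be the law with density $\exp(y-e^y)$, so that $G(y,\infty)=\exp(-e^y)$. Let $G_t$ be $G$ conditioned on $[-t,\log t]$, an interval of mass at least $1-2e^{-t}$. An interval $I$ of length at most $s$, where $s\ge1$, misses either $(0,\infty)$ or $(-\infty,-s)$. Therefore

$$G(I)\le1-e^{-s}/2.\tag{4}$$

**Lemma 1** *Let $K$ be large, $t\ge3$ and $0<\eta\le K^{-2}$. There are an integer $N\in[c_0K,K]$, a number $b>0$, points $z_k$, and splines $\psi_k$ with disjoint supports $W_k$ and $\int|\psi_k|=1$, for $k=1,\dots,N$. There are also laws $\Pi_H\in\mathcal L$, indexed by $H\subset\{1,\dots,N\}$, with the following properties.*

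*(a) In linear coordinates $(V_0,\dots,V_N)$ on $S$ that do not depend on $H$, the blocks $V_k$ are independent under $\Pi_H$. The law of $V_0$ does not depend on $H$. For $k\ge1$, the law of $V_k$ is $Q_k$ if $k\in H$ and $Q_k'$ otherwise, where $Q_k\ge(1-3e^{-t})Q_k'$.*

*(b) The variable $\xi_k=f(z_k)$ is a function of $V_k$. Its law is $G$ if $k\in H$, and is within total variation distance $\eta$ of $G_t$ otherwise.*

*(c) $\Pi_H\{\|f-b\sum_k\xi_k\psi_k\|_\infty>b\eta\}\le\eta$.*

*(d) Each $\Pi_H$ is a limit, in total variation and in first and second moments, of members of $\mathcal P$. The same holds for members of $\mathcal P^*$, after translation by splines that do not depend on $H$.*

**Proof of Lemma 1**

*Design.* Put $n_0=\lfloor K/(p+1)\rfloor$ and $N=\lfloor n_0/2\rfloor$. Place $p+1$ distinct interior points in each interval $I_{r(p+1)}$, $0\le r\le n_0$. Place one interior point in each $I_j$ with $j>n_0(p+1)$. Call these $K+p+1$ points the base points.

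The values of $f$ at the base points are linear coordinates on $S$. Indeed, the clusters determine consecutive disjoint blocks of $p+1$ coefficients, and each later point determines one further coefficient. Let $V_k$ hold the values in the cluster $r=2k-1$, and let $V_0$ hold the rest.

Fix all base points except one, $z_k$, in each cluster $r=2k-1$. Let $\psi_k$ be a combination of the $p+1$ B-splines that are nonzero on that interval, chosen to vanish at its $p$ fixed points and to satisfy $\int|\psi_k|=1$. Its support lies between the intervals of the clusters $2k-2$ and $2k$. The supports are therefore disjoint, and $\psi_k$ vanishes at every base point other than $z_k$.

On the interval of its cluster, $\psi_k$ is a nonzero polynomial with $p$ simple zeros, so it changes sign. For a small fixed $h>0$, choose points $x_k^\pm$ in this interval with $\psi_k(x_k^\pm)=\pm h$. For each sufficiently large $b$, choose $z_k$ with $\psi_k(z_k)=1/b$.

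*Data.* At each $z_k$ take count and exposure equal to one. At every other base point take both equal to an integer $M$. For $k\notin H$, add zero counts at $x_k^+$ and $x_k^-$, with exposures $e^{-bh\log t}$ and $e^{-bht}$. Their likelihood is

$$L_k=\exp\left\{-e^{f(x_k^+)-bh\log t}-e^{f(x_k^-)-bht}\right\}\le1,$$

which is a function of $V_k$. Let $\Pi_H$ be the posterior under a flat prior on $S$. It is log-concave, its blocks are independent, and $dQ_k'=L_k\,dQ_k/Z_k$ with $Z_k=\int L_k\,dQ_k$. In particular $Q_k\ge Z_kQ_k'$.

*Limits.* Consider first $H=\{1,\dots,N\}$. All base values are then independent, and $\xi_k\sim G$. The other base values have density proportional to $\exp\{M(y-e^y)\}$ and tend to zero in probability as $M\to\infty$. The spline $f-b\sum\xi_k\psi_k$ vanishes at the $z_k$ and equals $f$ at the other base points. For fixed $b$, it therefore tends to zero uniformly, in probability.

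It follows that $L_k$ differs, by a quantity tending to zero in mean, from

$$\exp\{-e^{bh(\xi_k-\log t)}-e^{-bh(\xi_k+t)}\}.$$

As $b\to\infty$, this expression converges in $L_1(G)$ to the indicator of $[-t,\log t]$. Choosing first $b$ and then $M$ large gives $Z_k\ge1-3e^{-t}$, and proves (a) and (b). Every $\Pi_H$ has density at most $2^N$ with respect to $\Pi_{\{1,\dots,N\}}$, so a large enough $M$ also gives (c).

*Priors.* For $\mathcal P$, let $\sigma_\theta^2\to\infty$ and use dominated convergence. For $\mathcal P^*$, the marginal prior is proportional to

$$\pi(\theta)=\{1+\theta^tD\theta/(2b_0)\}^{-v},\qquad v=a_0+\operatorname{rank}(D)/2.$$

Take a spline $g$ whose coefficient vector $\gamma$ has $\gamma^tD\gamma>0$. Multiply the exposure at each design point $x$ by $e^{-\Lambda g(x)}$. The posterior of $f-\Lambda g$ then has density proportional to $\pi(\theta+\Lambda\gamma)/\pi(\Lambda\gamma)$ with respect to $\Pi_H$. This ratio tends to one as $\Lambda\to\infty$. It is at most $2^v/\pi(\theta)$, which grows polynomially. Since $\Pi_H$ has all moments, dominated convergence proves (d). ∎

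*Remark.* If $p=0$, use half-open knot intervals and let the $\psi_k$ be their normalized indicators. Set $b=1$ and $f=\sum\xi_k\psi_k$, with independent $V_k=\xi_k$ of law $G$ or $G_t$. This gives everything that the proof of Theorem 2 needs for the class $\mathcal L$. The proofs of Theorems 3 and 4 are unchanged.

Write $\Pi_H^*$ for approximating posteriors from (d), chosen within total variation distance $\eta$ of $\Pi_H$ for all $H$. We suppress the common translation, since it preserves areas and can be absorbed into a rule.

Consider the band that allows $\xi_k\in[-t,\log t]$ for $k\notin H$ and $|\xi_k|\le2\log K$ for $k\in H$ in the sum $b\sum\xi_k\psi_k$, widened by $b\eta$ on each side. By (b) and (c), it misses $\Pi_H^*$-mass at most $N\eta+2/K+2\eta\le\alpha$. Hence

$$A(\Pi_H^*)\le b\{N(t+\log t)+4|H|\log K+1\}.\tag{5}$$

### A.3 Proofs of the theorems

**Proof of Theorem 1**

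*Upper bound.* For each knot interval, choose an $L_2(\Pi)$-orthonormal basis of the centred linear functions of its $p+1$ coefficients. By (F2), with probability at least $1-CK^{-2}$ all these variables are at most $1+3\log K$ in absolute value. On this event the Cauchy–Schwarz inequality gives

$$|f(x)-Ef(x)|\le C\sigma(x)\log K\qquad\text{for all }x.$$

We have $|\mu-Ef|\le\sigma$. By (F2) and Chebyshev's inequality, both $f_+-\mu$ and $\mu-f_-$ lie between $\sigma/4$ and $C\sigma$. Both bands therefore have area at most $C\log K\int\sigma$, and (3) applies.

*Lower bound.* Use Lemma 1 with $t=3$, $\eta=K^{-2}$ and $|H|=\lceil\sqrt N\rceil$. By (5), $A(\Pi_H^*)\le CbN$.

Under $\Pi_H$, the value $f(x)$ is within $2\sigma(x)$ of its mean with probability at least $3/4$. If $\psi_k(x)\neq0$, then (b) and (c) yield an interval of length $\{4\sigma(x)+2b\eta\}/\{b|\psi_k(x)|\}$ with mass at least $1/2$ under $G$ or $G_3$. Both densities are at most $1/2$, so this length is at least one. Integrating gives $\int\sigma\ge bN/5$.

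Let $\omega$ be $\sigma$ or $f_+-f_-$, according to the band. Under $\Pi_H$ we have $\int\omega\ge c_0bN$, and $\omega(z_k)\le C$ for $k\in H$. Standard deviations and quantiles converge pointwise in (d). By Fatou's lemma, both bounds therefore persist, with other constants, for a sufficiently close $\Pi_H^*$.

The band (1) for $\Pi_H^*$ has $\Pi_H$-content at least $1/3$. Let $s$ be the maximum of one and its widths at the points $z_k$, $k\in H$. By independence and (4), $(1-e^{-s}/2)^{|H|}\ge1/3$, so $s\ge c_0\log K$. The width is a constant multiple of $\omega$. This multiple is thus at least $c_0\log K$, and the area is at least $c_0bN\log K$. ∎

**Proof of Theorem 2**

Here $J=e^T\log K$. Use Lemma 1 with $t=T+\log T$ and $\eta=K^{-2}/J$. Choose $H$ at random, including each index independently with probability $\pi_0=1/\log K$. We generate the draws from $\Pi_H$. Generating them from $\Pi_H^*$ instead changes any probability by at most $J\eta=K^{-2}$.

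By Chebyshev's inequality, $|H|\le2N/\log K$ with probability at least $1-C/T$. On this event (5) gives

$$A(\Pi_H^*)\le bN(T+C\log T).\tag{6}$$

*What the draws reveal.* Put $\beta=1-3e^{-t}$. By (a), $Q_k=\beta Q_k'+(1-\beta)Q_k''$ for a probability measure $Q_k''$. For $k\in H$, generate the $J$ copies of $V_k$ from this mixture. Call $k$ *revealed* if $k\in H$ and at least one copy comes from $Q_k''$.

Let $\mathcal F$ be generated by the draws, the set of revealed indices and the randomization of the rule. Given that $k$ is unrevealed, its copies have law $(Q_k')^{\otimes J}$ whether or not $k\in H$. Conditionally on $\mathcal F$, the unrevealed indices therefore belong to $H$ independently, each with probability

$$\frac{\pi_0\beta^J}{1-\pi_0+\pi_0\beta^J}\ge\pi_0\exp(-4Je^{-t})=\frac{K^{-4/T}}{\log K}.\tag{7}$$

*A small band is narrow at many indices of $H$.* Put $s=(1-4/T)\log K-4\log\log K$ and write $\widehat B=[\hat l,\hat u]$. Call $k$ *narrow* if

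$$\int_{W_k}(\hat u-\hat l+2b\eta)<bs.$$

Consider the $\mathcal F$-measurable event on which at most $2N/\log K$ indices are revealed and

$$|\widehat B|\le bNs(1-4/T).\tag{8}$$

On this event, at most $N(1-4/T)+1$ indices are not narrow. Since $T\le\log K$, at least $N/T$ indices are both narrow and unrevealed. By (7), the number of these that lie in $H$ is conditionally binomial, with mean at least

$$c_0K^{1-4/T}/\log^2K=c_0e^s\log^2K.$$

By Chebyshev's inequality, this number is at least $2e^s\log K$ with conditional probability at least $1-C/T$.

*The content of such a band.* If $k$ is narrow, then since $\int|\psi_k|=1$ some $x\in W_k$ satisfies

$$\hat u(x)-\hat l(x)+2b\eta<bs|\psi_k(x)|.$$

If $f\in\widehat B$ and $\|f-b\sum\xi_i\psi_i\|_\infty\le b\eta$, then $\xi_k$ lies in an interval of length less than $s$, determined by $\widehat B$. When at least $2e^s\log K$ narrow indices lie in $H$, independence, (4) and (c) give

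$$\Pi_H^*(\widehat B)\le(1-e^{-s}/2)^{2e^s\log K}+2\eta\le3/K.$$

Revealed indices belong to $H$. Hence, with probability at least $1-C/T$, inequality (6) holds and either (8) fails or the content is at most $3/K$. Since $\log\log K/\log K\le\varepsilon_T$,

$$\frac{s(1-4/T)}{T+C\log T}\ge(1-C\varepsilon_T)\frac{\log K}{T}.$$

The asserted probability bound thus holds on average over $H$, and so it holds for some $H$. ∎

**Proof of Theorem 3**

*Intersections of few constraints.* A *constraint* is a set $\{f:f(x)\le y\}$ or $\{f:f(x)\ge y\}$. Put $m=\lfloor e^T/T^4\rfloor$, and let $\mathcal A$ consist of the intersections of at most $m$ constraints.

For $x$ in a given knot interval, a constraint is a half-space in $p+1$ coefficients. By Sauer's lemma, $\mathcal A$ picks out at most $\Delta=\{(K+1)(J_1+1)^{p+2}\}^m$ subsets of any $J_1$ splines. Let $\widehat\Pi$ be the empirical law of the first $J_1$ draws. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) shows that

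$$\sup_{U\in\mathcal A}|\widehat\Pi(U)-\Pi(U)|\le1/T\tag{9}$$

fails with probability at most $8\Delta\exp\{-J_1/(32T^2)\}$.

The function $y\mapsto\log(Ky)/y$ decreases for $y\ge1$. Also $J\ge e^T\log K$ and $e^T\log K\le K^2$. Hence $\log(KJ)/J\le3e^{-T}$, which gives $\log\Delta\le CJ/T^4$. Since $J\ge e^T$, the failure probability is at most $1/T$.

Assume (9) from now on. The rest of the argument is deterministic and applies to every admissible $\mathcal J$. We drop this subscript from $l$, $\mu$ and $u$.

*Greedy conditioning.* Start with $U_0=S$. Suppose that some constraint $F$ of the form $\{f(x)\le u(x)\}$ or $\{f(x)\ge l(x)\}$ has $\Pi(F\mid U_i)<1-1/m$. Then put $U_{i+1}=U_i\cap F$. If there is no such constraint, stop.

For $i\le m$, the set $U_i$ belongs to $\mathcal A$ and contains all selected curves. By (9),

$$\tfrac12<1-\alpha+3/T\le\Pi(U_i)\le(1-1/m)^i.$$

The process therefore stops after at most $m-1$ steps, at a set $U$. This set is convex, so $\nu=\Pi(\cdot\mid U)$ has a log-concave density.

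The set $U\cap\{f(x)\ge\mu(x)\}$ also belongs to $\mathcal A$, and it contains at least a quarter of the first $J_1$ draws. By (9) and the stopping condition, for every $x$,

$$\nu\{f(x)\ge\mu(x)\}\ge1/5,\qquad\nu\{f(x)>u(x)\}\le1/m.\tag{10}$$

Since $f(x)$ has no atoms, $u(x)>\mu(x)$. Put $X_x=\{f(x)-\mu(x)\}/\{u(x)-\mu(x)\}$. By (F1), for $s\ge1$,

$$\nu(X_x>s)\le\nu(X_x>1)^s\,\nu(X_x>0)^{1-s}\le(5/m)^s.\tag{11}$$

*Passing to all $x$.* By (10), $\nu(0\le X_x\le1)\ge1/10$. By (F2), the standard deviation of $X_x$ is at most $10$. Chebyshev's inequality then bounds its absolute mean by $1+10\sqrt{10}$, so $\|X_x\|_{L_2(\nu)}\le40$.

For $x\in I_j$, the variables $X_x$ lie in the $(p+2)$-dimensional space of affine functions of the coefficients on $I_j$. Put $\zeta=(\log K)^{-2}$. The set $\{X_x:x\in I_j\}$ contains a $\zeta$-net in $L_2(\nu)$ with at most $(1+80/\zeta)^{p+2}$ elements.

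Take an orthonormal basis of this space. Its elements are log-concave or constant, so each exceeds $1+3\log K$ in absolute value with probability at most $K^{-3}$. Outside these events, every $X_x$ is within $\zeta\sqrt{p+2}\,(1+3\log K)\le C/\log K$ of an element of the net.

Apply (11) to the nets, sum over the knot intervals, and argue in the same way for the lower boundary. This gives

$$1-\nu\{B_{\mathcal J}(s+C/\log K)\}\le CK(\log K)^{2p+4}(5/m)^s+CK^{-2}.$$

Choose

$$s=\frac{\log K+(2p+6)\log\log K}{\log(m/5)}\ge1.$$

The bound is then at most $C/\log^2K\le1/T$. Since $\log(m/5)\ge T-5\log T$ and $\log\log K/\log K\le\varepsilon_T$, we have $s+C/\log K\le R$ for a suitable constant in $R$. Finally,

$$\Pi\{B_{\mathcal J}(R)\}\ge\Pi(U)(1-1/T)\ge1-\alpha+2/T.\qquad∎$$

**Proof of Theorem 4**

*The scaling step.* Condition on the first $J_1$ draws. The bands $B_{\mathcal J}(c)$ are nested in $c$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their held-out frequencies are all within $1/T$ of their contents, except with probability at most $2e^{-J/T^2}$. Together with Theorem 3, this gives $\hat c\le R$ and $\Pi(\widehat B)\ge1-\alpha$ with probability at least $1-C/T$, for either choice of $\mathcal J$.

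It remains to bound $|B_{\mathcal J}(1)|$. Fix a band $B=[l,u]$ with $\Pi(B)\ge1-\alpha$ and $|B|\le(1+1/T)A(\Pi)$.

*The minimal envelope.* By (F3), $B^{1+C/T}$ has content at least $1-\alpha+5/T$. By Hoeffding's inequality, it contains at least $(1-\alpha+4/T)J_1$ of the first $J_1$ draws with probability at least $1-1/T$. Minimality then gives $|B_{\mathcal J}(1)|\le(1+C/T)A(\Pi)$. Multiplying by $R$ proves the first assertion.

*The convex program.* We use de Boor's stability bound for B-splines (Schumaker, 2007, Theorem 4.41). For any knots and any $f\in S$, it states that $v_i|\theta_i|\le C_p\int_{\operatorname{supp}P_i}|f|$, with $C_p$ depending only on $p$. Put

$$w_i^*=C_pv_i^{-1}\int_{\operatorname{supp}P_i}(u-l),\qquad\|\theta\|_*=\max_i|\theta_i|/w_i^*.$$

The weights are positive by (F2), and $\sum v_iw_i^*\le C_p(p+1)|B|$.

Fix a spline $g\in B$ with coefficient vector $\gamma$. If $s\ge1$ and $f\in B^s$, then $|f-g|\le s(u-l)$ and hence $\|\theta-\gamma\|_*\le s$. By (F3), $E\|\theta-\gamma\|_*^2\le C$. The triangle inequality and Chebyshev's inequality now give, with probability at least $1-C/J$,

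$$\frac1{J_1}\sum_{j\le J_1}\|\theta^{(j)}-\bar\theta\|_*\le\frac2{J_1}\sum_{j\le J_1}\|\theta^{(j)}-\gamma\|_*\le C.$$

On this event $Cw^*$ is feasible in (2), so the solution $w$ satisfies $\sum v_iw_i\le CA(\Pi)$.

By Markov's inequality, the maximum in (2) is at most $2/\alpha$ for a fraction at least $1-\alpha/2\ge1-\alpha+4/T$ of the first $J_1$ draws. All selected curves therefore lie in the band $\sum_i(\bar\theta_i\pm2w_i/\alpha)P_i$. Hence $|B_{\mathcal J}(1)|\le(4/\alpha)\sum v_iw_i\le CA(\Pi)$, which proves the second assertion. ∎
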